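\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ERM}{ERM}
\newcommand{\bu}{\mathbf{u}}

\title{Two Samples Are Better Than One Beyond Regularity:\\
A Tight Guarantee for Empirical Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babaioff, Gonczarowski, Mansour, and Moran proved that Empirical Revenue Maximization (ERM) with two samples from a regular distribution earns more than $0.509$ of the optimal revenue, whereas one sample guarantees only one half. Later work raised the constant, always assuming regularity. The one-sample guarantee needs much less: the sampled distribution only has to stochastically dominate the regular distribution that serves as the benchmark. We show that two samples beat one under this weaker assumption as well, and we determine the guarantee exactly. It is a constant $\alpha$, given by an explicit minimization, with $0.528<\alpha<0.5293$. In particular, two-sample ERM earns more than $0.528$ of the optimal revenue from every quasi-regular distribution. We also show that the larger constants known for regular distributions are false for quasi-regular ones.
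\end{abstract}

\section{Introduction}

A seller wishes to sell one good to one buyer, and all she knows about the distribution $F$ of the buyer's value is $n$ independent samples. The \emph{Empirical Revenue Maximization} (ERM) algorithm posts the price that is best for the uniform distribution on these samples. We write $\ERM(F,n)$ for its expected revenue, and $\OPT(F)$ for the revenue of the best posted price, which is optimal among all mechanisms \cite{M81}.

For regular $F$, one sample guarantees $\frac12\OPT(F)$ \cite{DRY10}, and no deterministic one-sample pricing rule does better \cite{HMR18}. Babaioff, Gonczarowski, Mansour, and Moran \cite{BGMM18} proved that a second sample helps: $\ERM(F,2)>0.509\OPT(F)$ for every regular $F$. Computer-assisted analyses raised the constant to $0.558$ for a rounded variant of ERM \cite{DZ20}, and then to $0.5914$ for ERM itself \cite{AV21}.

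There is a qualitative gap between the one-sample and the two-sample results. The quantity $\ERM(F,1)$ is at least the area under the revenue curve, and this area can only grow when values are raised. Hence $\ERM(F,1)\ge\frac12\OPT(G)$ for \emph{every} $F$ that stochastically dominates a regular $G$, however many modes, gaps, or atoms $F$ has. With two samples, raising values can lower the revenue of ERM \cite[Proposition~3]{BGMM18}, and the analyses above use the concavity of the revenue curve of the sampled distribution throughout. So the advantage of the second sample might be an artifact of regularity. The following two questions show that regularity does matter.

\paragraph{Question 1: Do the constants of \cite{DZ20,AV21} extend to quasi-regular distributions?}
This relaxation of regularity \cite{HR14,FJ24} preserves the one-sample guarantee. It covers, for example, the maximum of several independent and differently distributed regular values. The answer is \textbf{no}: two-sample ERM can earn less than $0.555\OPT(F)$.

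\paragraph{Question 2: Is the loss from raising the values of a regular distribution always negligible?}
Again \textbf{no}. There are a regular $G$ and a distribution $F$ dominating it with $\ERM(F,2)<0.5293\OPT(G)$, although $\ERM(G,2)\ge0.5914\OPT(G)$.

\medskip
Our main result is that the second sample nevertheless keeps a uniform advantage, and that our construction for Question~2 is exactly the worst case.

\begin{theorem}[See Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]\label{thm:intro}
Let $\alpha$ be the constant of Definition~\ref{def:alpha}, which satisfies $0.528<\alpha<0.5293$. Let $(F,G)$ range over all pairs in which $G$ is regular with $0<\OPT(G)<\infty$, and $F$ is an arbitrary distribution that stochastically dominates $G$. Then
\[
\inf_{(F,G)}\frac{\ERM(F,2)}{\OPT(G)}=\alpha>\frac12=\inf_{(F,G)}\frac{\ERM(F,1)}{\OPT(G)}.
\]
Moreover, $\ERM(F,2)\ge\alpha\OPT(F)$ for every quasi-regular $F$.
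\end{theorem}

The case $F=G$ implies the main theorem of \cite{BGMM18}, so Theorem~\ref{thm:intro} both weakens its hypothesis and raises its constant. For regular $F$ the bound of \cite{AV21} is larger than ours, and we do not improve it. The gain over \cite{AV21} is in the hypothesis, and under the weaker hypothesis our constant is optimal. We know of no earlier two-sample guarantee above one half in this generality, or even for quasi-regular distributions. The proof needs no computer assistance. It also separates one sample from two for completely arbitrary distributions, once the sale probability of the optimal price is fixed (Corollary~\ref{cor:free}).

\begin{openproblem}
In the setting of Theorem~\ref{thm:intro}, is the guarantee of ERM with three samples larger than $\alpha$?
\end{openproblem}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:neg} answers Questions 1 and~2. Section~\ref{sec:main} derives the main result from estimates that are proved in Sections \ref{sec:R}--\ref{sec:B}. The numerical calculations are in the appendix.

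\subsection{Further Related Work}

From \cite{BGMM18} we take the expression of $\ERM(F,2)$ as an integral over pairs of quantiles, and its division into three regions around a peak. Our estimates within the regions are different, since we have no concavity. The pessimistic treatment of ties follows Ahunbay and Vetta \cite{AV21}, who also show that the guarantee for regular distributions is at most $0.61035$. Rounding values to a geometric grid is a standard device; here it occurs only in the analysis.

The comparison of a revenue curve with a triangle beneath it goes back to \cite{DRY10}. Hartline and Roughgarden \cite{HR14} isolated it as the inscribed triangle property. Feng and Jin \cite{FJ24} named this condition quasi-regularity, proved that it is closed under order statistics, and extended many results to it, including single-sample ones. Allouah, Bahamou, and Besbes \cite{ABB22} analyze pricing rules other than ERM with few samples from regular and monotone-hazard-rate distributions. The behavior of revenue under stochastic dominance is also central to the study of sample complexity \cite{DHP16}.

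\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Notation}

\paragraph{Quantiles and Revenue Curves}
Let $F$ be any distribution on $[0,\infty)$. For $q\in(0,1]$, put
\[
v_F(q)=\sup\{z:\Pr_{v\sim F}[v\ge z]\ge q\},\qquad r_F(q)=q\,v_F(q).
\]
The function $v_F$ is nonincreasing, and $v_F(q)\sim F$ when $q$ is uniform. Posting the price $v_F(q)$ earns at least $r_F(q)$, with equality if $v_F$ is strictly decreasing. Also $\OPT(F)=\sup_{0<q<1}r_F(q)$. We say that $F$ \emph{dominates} $G$ if $v_F\ge v_G$; this is first-order stochastic dominance.

A distribution is \emph{regular} if $r_F$ is concave, and \emph{quasi-regular} if $r_F(q)/(1-q)$ is nondecreasing. Since $r_F\ge0$, regularity implies quasi-regularity.

\paragraph{Empirical Revenue Maximization}
Given two samples, ERM posts the higher one if it is more than twice the lower one, and posts the lower one if it is less than twice the lower one. Our guarantees hold however ties are broken. The distributions in Section~\ref{sec:neg} are atomless, so those examples do not depend on tie-breaking either.

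\paragraph{Triangles}
For $c\in(0,1)$ let $T_c(q)=\min\{q/c,\,(1-q)/(1-c)\}$, and define
\[
\Delta(F)=\sup\{H:\ r_F\ge H\cdot T_c\text{ for some }c\in(0,1)\}.
\]

\begin{lemma}\label{lem:triangle}
If $F$ dominates a quasi-regular $G$, then $\Delta(F)\ge\OPT(G)$.
\end{lemma}
\begin{proof}
The ratio $r_G(q)/q$ is nonincreasing and $r_G(q)/(1-q)$ is nondecreasing. Hence $r_F\ge r_G\ge r_G(c)T_c$ for every $c\in(0,1)$.
\end{proof}

\subsection{Additional Notation}

We rescale so that the apex of the triangle is at $(1,1)$. Fix $a\ge0$. A \emph{profile} is a nonincreasing function $s:(0,1+a]\to[0,\infty)$. We call $s(x)$ the price and $xs(x)$ the revenue at $x$. Points to the right of $1$ are written as $x_d=1+ad$ with $d\in(0,1)$. For $a>0$, a profile is \emph{admissible} if
\begin{equation}\label{eq:adm}
s(t)\ge1\quad(0<t\le1),\qquad\qquad x_d\,s(x_d)\ge1-d\quad(0<d<1).
\end{equation}

For $x<x'$, call $x$ \emph{eligible} if $s(x)\ge2s(x')$, and call $x'$ eligible if $s(x)\le2s(x')$. Let $e(x,x')$ be the least revenue of an eligible point of the pair. Define
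\[
L=2\iint_{0<t<t'<1}e(t,t'),\qquad
B=\int_0^1\!\!\int_0^1e(t,x_d)\,\mathrm{d}d\,\mathrm{d}t,\qquad
R=2\iint_{0<d'<d<1}e(x_{d'},x_d),
\]
and
\[
V(s)=\frac{L+2aB+a^2R}{(1+a)^2}.
\]
When $a=0$, we simply have $V(s)=L$.

Given $F$, $c\in(0,1]$, and $H>0$, take $a=(1-c)/c$ and $s(x)=c\,v_F(cx)/H$. Then $xs(x)=r_F(cx)/H$, and ERM always selects an eligible sample. Therefore
\begin{equation}\label{eq:reduction}
\ERM(F,2)\ge H\cdot V(s),\quad\text{with equality if $s$ is strictly decreasing.}
\end{equation}
If $c<1$ and $r_F\ge H\,T_c$, then $s$ is admissible.

\subsection{A Single Sample}

For every $F$ we have $\ERM(F,1)\ge\int_0^1r_F\ge\Delta(F)/2$. The uniform distributions on $[1,1+\varepsilon]$ are regular and show that $\frac12$ is tight. This is the argument of \cite{DRY10}. With Lemma~\ref{lem:triangle}, it gives the one-sample equality in Theorem~\ref{thm:intro}.

\section{Two Negative Results}\label{sec:neg}

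Our bad distributions put most of their mass near prices that differ by factors of two. ERM is then nearly indifferent between adjacent price levels, and a small perturbation makes it choose the worse sample every time.

\begin{definition}[Ladders; $\alpha$]\label{def:alpha}
Let $\bu=(u_j)_{j\ge0}$ satisfy $1=u_0\ge u_1\ge\dots\ge0$. We call $\bu$ a \emph{ladder} if it is eventually zero and $u_j\le u_{j-1}/2$ for all $j\ge1$. For $a>0$, put $p=1/(2+a)$ and $m=1-p$, and define
\begin{align*}
\Lambda(\bu)&=\frac13+\sum_{j\ge1}2^{j-1}\Bigl(u_j^2-\frac56u_j^3+\frac13(u_{j-1}-u_j)^3\Bigr),\\
b(t)&=\frac{1-m^2}2+\int_p^1\min\{t,x_d/2\}\,\mathrm{d}d,\\
B^*(a,\bu)&=\int_{u_1}^1b(t)\,\mathrm{d}t+\frac{u_1^2}2+\sum_{j\ge1}2^{j-2}u_j^2,\\
R^*(a)&=2\int_0^1d\cdot\max\{1-d,x_d/2\}\,\mathrm{d}d=\frac12+\frac a3+\frac{p^2}6.
\end{align*}
Finally, let
\[
\Phi(a,\bu)=\frac{\Lambda(\bu)+2aB^*(a,\bu)+a^2R^*(a)}{(1+a)^2},\qquad
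\alpha=\inf\bigl\{\Phi(a,\bu):\ 0<a\le\tfrac13,\ \bu\text{ a ladder}\bigr\}.
\]
\end{definition}

The point $d=p$ is where the lowest admissible price $(1-d)/x_d$ equals $\frac12$. Evaluating $\Phi$ at a single point gives $\alpha<0.5293$ (Appendix~\ref{app:upper}).

\begin{proposition}\label{prop:upper}
For every $\eta>0$ there are an atomless regular $G$ and an atomless $F$ dominating it such that $\ERM(F,2)<(\alpha+\eta)\OPT(G)$.
\end{proposition}

\begin{proof}
Fix $0<a\le\frac13$ and a ladder $\bu$. Consider the admissible profile
\[
s(t)=2^j\quad(u_{j+1}<t\le u_j),\qquad\qquad s(x_d)=\max\{(1-d)/x_d,\ \tfrac12\}.
\]
We claim that $V(s)=\Phi(a,\bu)$. The equality case of Lemma~\ref{lem:L} below gives $L=\Lambda(\bu)$. All prices to the right of $1$ lie in $[\frac12,1)$. So of two such points only the right one is eligible, and $R=R^*(a)$. For a pair $(t,x_d)$ with $t\le u_1$, we have $e=ts(t)$. For $t>u_1$, we have $e=1-d$ if $d<p$, and $e=\min\{t,x_d/2\}$ if $d>p$. Hence $B=B^*(a,\bu)$, which proves the claim.

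The revenue $z(x)=xs(x)$ lies in $[0,1]$. For $0<\varepsilon<1$, let
\begin{equation}\label{eq:perturb}
s_\varepsilon(x)=s(x)\bigl(1+\varepsilon(1-z(x))\bigr)\ge s(x).
\end{equation}
This profile is strictly decreasing. That is clear where $s$ is constant and at its jumps, which are by a factor of two. On the remaining interval $z$ decreases, and the new revenue $z(1+\varepsilon(1-z))$ is an increasing function of $z$.

A pair that is not tied under $s$ has the same eligible point under $s_\varepsilon$ for small $\varepsilon$. In a tied pair, the point of lower revenue receives the larger factor in \eqref{eq:perturb}, and so it is selected. By bounded convergence, $V(s_\varepsilon)\to V(s)$ as $\varepsilon\to0$.

Let $c=1/(1+a)$, and let $F$ be the distribution corresponding to $s_\varepsilon$ with $H=1$. Then $r_F\ge T_c$ and $\ERM(F,2)=V(s_\varepsilon)$. Define $G$ by $r_G(q)=(1-\varepsilon)T_c(q)+\varepsilon q(1-q)$. This distribution is atomless and regular. It satisfies $r_G\le T_c$ and $\OPT(G)\ge1-\varepsilon$. It remains to choose $\Phi(a,\bu)$ close to $\alpha$ and $\varepsilon$ small.
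\end{proof}

\begin{proposition}\label{prop:quasi}
There is an atomless quasi-regular $F$ with $\ERM(F,2)<0.555\OPT(F)$.
\end{proposition}

\begin{proof}
Take $a=0$. Let $s(t)$ equal $2$ on $(0,\frac15]$, equal $(1-t)/(2t)$ on $[\frac15,\frac13]$, and equal $1$ on $[\frac13,1]$. Conditioning on the larger quantile $t$ gives
\[
V(s)=\int_0^{1/5}\!4t^2\,\mathrm{d}t+\int_{1/5}^{1/3}\!t(1-t)\,\mathrm{d}t+\int_{1/3}^{2/5}\!\tfrac32t^2\,\mathrm{d}t+\int_{2/5}^1\!2\bigl(t^2-\tfrac t5+\tfrac1{25}\bigr)\mathrm{d}t<0.5541.
\]
Let $v_F=s_\varepsilon$ as in \eqref{eq:perturb}. As before, $F$ is atomless and $\ERM(F,2)\to V(s)$, while $\OPT(F)=1$. On the two outer intervals $r_F$ increases. On the middle one, $r_F(t)/(1-t)=\frac12+\varepsilon(1+t)/4$ increases. Since $r_F$ is continuous, $F$ is quasi-regular.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every distribution $F$ on $[0,\infty)$, we have $\ERM(F,2)\ge\alpha\cdot\Delta(F)$. Moreover, $\alpha>0.528$.
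\end{theorem}

Together with Lemma~\ref{lem:triangle} and Proposition~\ref{prop:upper}, this gives the rest of Theorem~\ref{thm:intro}.

\begin{corollary}\label{cor:main}
If $F$ dominates a quasi-regular $G$, then $\ERM(F,2)\ge\alpha\OPT(G)$. The constant is optimal even when $G$ is required to be regular.
\end{corollary}

Theorem~\ref{thm:main} also gives $\ERM(F,2)\ge\alpha\OPT(F)$ whenever $r_F$ lies above the chord from its highest point to $(1,0)$. This condition places no further restriction on $F$ above the optimal price.

By \eqref{eq:reduction}, we must show that $V(s)\ge\alpha$ for every $a>0$ and every admissible $s$. Our estimates depend on $s$ through the following Lebesgue measures:
\[
u_j=\bigl|\{t\in(0,1]:s(t)\ge2^j\}\bigr|\quad(j\ge0),\qquad\qquad
\delta=\bigl|\{d\in(0,1):s(x_d)<\tfrac12\}\bigr|.
\]
They are chosen so that the sharpest estimate in each region is an equality for the profiles of Proposition~\ref{prop:upper}.

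\subsection{Both Samples Right of the Apex ($R$)}

If the lower sample has a very small price, then admissibility forces ERM to reject it for most positions of the other sample. This limits the harm that it can do.

\begin{lemma}\label{lem:R}
Every admissible profile satisfies $R\ge\frac{13}{24}$. If $a\le1$, then also $R\ge R^*(a)-a\delta$.
\end{lemma}

\subsection{Both Samples Left of the Apex ($L$)}

Rounding prices down to powers of two lowers all revenues and keeps every eligible point eligible. So although revenue is not monotone under dominance, it is monotone under this particular operation.

\begin{lemma}\label{lem:L}
If $s\ge1$ on $(0,1]$, then $L\ge\Lambda(\bu)$. Equality holds if $\bu$ is a ladder and all prices on $(0,1]$ are powers of two.
\end{lemma}

\begin{lemma}\label{lem:Lambda}
Let $1=u_0\ge u_1\ge\dots\ge0$.
\begin{enumerate}
\item If $u_1\le\frac12$, then for every $\eta>0$ there is a ladder $\bu'\le\bu$ with $u_1'=u_1$ and $\Lambda(\bu')\le\Lambda(\bu)+\eta$.
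\item We have $\Lambda(\bu)\ge0.5296$. If $u_1\notin[0.264,\frac12]$, then $\Lambda(\bu)\ge0.53085$.
\end{enumerate}
\end{lemma}

\subsection{One Sample on Each Side of the Apex ($B$)}

Here we fix the left sample, average over the right one, and then minimize over the price of the left sample. The term with $\delta$ below pays for the corresponding loss in Lemma~\ref{lem:R}.

\begin{lemma}\label{lem:B}
Every admissible profile satisfies the following.
\begin{enumerate}
\item If $a\le1$, then $B\ge\frac{33}{64}+0.075a-0.056a^2$.
\item If $a\ge1$, then $B\ge\frac12+\frac1{7(2+a)}$.
\item If $a\le\frac13$ and $u_1\in[0.264,\frac12]$, then $B\ge B^*(a,\bu)+\delta(1-a)^2/8$.
\end{enumerate}
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be admissible. Suppose first that $a\le\frac13$ and $u_1\in[0.264,\frac12]$. By Lemmas \ref{lem:R}, \ref{lem:L}, and \ref{lem:B}(3),
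\[
L+2aB+a^2R\ \ge\ (1+a)^2\Phi(a,\bu)+a\delta\Bigl(\frac{(1-a)^2}4-a^2\Bigr).
\]
The last term is nonnegative because $a\le\frac13$. Replacing $\bu$ by the ladder of Lemma~\ref{lem:Lambda}(1) does not increase $B^*$. Letting $\eta\to0$, we get $V(s)\ge\Phi(a,\bu)\ge\alpha$.

In all other cases we show that $V(s)>0.5293>\alpha$. Equivalently, we show that
\[
D=(L-0.5293)+2a(B-0.5293)+a^2(R-0.5293)
\]
is positive. We use $L\ge\Lambda(\bu)$, Lemma~\ref{lem:Lambda}(2), and $R\ge\frac{13}{24}$ throughout.
\begin{itemize}
\item If $a\le\frac13$ and $u_1\notin[0.264,\frac12]$, then Lemma~\ref{lem:B}(1) gives
\[
D\ge0.00155-0.02735a+(0.16236-0.112a)a^2\ge0.00155-0.02735a+0.125a^2.
\]
This quadratic has negative discriminant, so $D>0$.
\item If $\frac13\le a\le1$, then $B>0.534$, because the bound of Lemma~\ref{lem:B}(1) is concave in $a$ and exceeds $0.534$ at both endpoints. All three terms of $D$ are positive.
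\item If $a\ge1$, then Lemma~\ref{lem:B}(2) and the AM--GM inequality give
\[
\frac Da\ge\frac2{7(2+a)}+0.012(2+a)-0.0826\ge2\sqrt{0.024/7}-0.0826>0.
\]
\end{itemize}

Finally, each $\Phi(a,\bu)$ in the definition of $\alpha$ equals $V(s)$ for an admissible profile with $a\le\frac13$. Using $L\ge0.5296$, Lemma~\ref{lem:B}(1), and $R\ge\frac{13}{24}$, we obtain
\[
(1+a)^2\bigl(\Phi(a,\bu)-0.528\bigr)\ge0.0016-0.02475a+0.125a^2\ge0.0003.
\]
Hence $\alpha>0.528$.
\end{proof}

Lemma~\ref{lem:L} assumes nothing to the right of the apex, so it has a consequence for all distributions.

\begin{corollary}\label{cor:free}
Let $F$ be any distribution with an optimal price that sells with probability $c>0$. Then
\[
\ERM(F,2)\ge c\,\bigl(0.5296\,c+0.75\,(1-c)\bigr)\OPT(F).
\]
Over the same distributions, the worst-case ratio of one-sample ERM is $c/2$.
\end{corollary}

\begin{proof}
We may assume $\OPT(F)>0$. Apply \eqref{eq:reduction} with this $c$ and $H=\OPT(F)$. Then $s\ge1$ on $(0,1]$, so $L\ge0.5296$. In a pair $(t,x_d)$, the right point is eligible only if its price is at least $\frac12$. Thus $e(t,x_d)\ge\min\{t,\frac12\}$ and $B\ge\frac38$. Now use $V(s)\ge c^2L+2c(1-c)B$.

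For one sample, $\ERM(F,1)\ge\int_0^cr_F\ge\frac c2\OPT(F)$. This is approached by a value that is uniform on $[1,1+\varepsilon]$ with probability $c$ and is zero otherwise.
\end{proof}

\section{Both Samples Right of the Apex ($R$): Proof of Lemma~\ref{lem:R}}\label{sec:R}

Fix $d$. Write $w=s(x_d)$ and $\rho(d)=\int_0^de(x_{d'},x_d)\,\mathrm{d}d'$, so that $R=2\int_0^1\rho$. By \eqref{eq:adm}, both points of each pair have revenue at least $1-d$. Hence $\rho(d)\ge d(1-d)$.

Suppose that $w\ge\frac12$. The revenue at $x_d$ is at least $\max\{1-d,x_d/2\}$. If $x_{d'}$ is eligible, its revenue is at least $2wx_{d'}\ge1$. Therefore
\begin{equation}\label{eq:Rhigh}
\rho(d)\ge d\cdot\min\bigl\{1,\ \max\{1-d,x_d/2\}\bigr\}.
\end{equation}

Suppose instead that $w<\frac12$. Let $d_0$ solve $(1-d_0)/x_{d_0}=2w$, and put $y=1-d_0$. By \eqref{eq:adm}, we have $0<d_0\le d$. For $d'<d_0$, only $x_{d'}$ is eligible, and its revenue is at least $1-d'$. For $d_0\le d'<d$, both revenues are at least $wx_{d_0}=y/2$. Therefore
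\begin{equation}\label{eq:Rlow}
\rho(d)\ge\frac{1-y^2}2+(d-1+y)\frac y2=\frac{1-(1-d)y}2\ge\frac d2.
\end{equation}

In both cases $\rho(d)\ge d\max\{1-d,\frac12\}$, and integrating gives $R\ge\frac{13}{24}$.

Now let $a\le1$. Then \eqref{eq:Rhigh} reads $\rho(d)\ge d\max\{1-d,x_d/2\}$. When $w<\frac12$, admissibility gives $1-d<x_d/2$. So \eqref{eq:Rlow} falls short of the same expression by $d(x_d-1)/2\le a/2$. This happens on a set of measure $\delta$, whence $R\ge R^*(a)-a\delta$.\qed

\section{Both Samples Left of the Apex ($L$): Proofs of Lemmas \ref{lem:L} and~\ref{lem:Lambda}}\label{sec:L}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
Let $\bar s=2^{\lfloor\log_2s\rfloor}$ on $(0,1]$, and let $\bar e$ be the corresponding revenue of a pair. This rounding is monotone and commutes with doubling. It therefore preserves each of the relations $s(t)\ge2s(t')$ and $s(t)\le2s(t')$. Since $\bar s\le s$, it follows that $e\ge\bar e$.

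Say that $t$ has \emph{level} $j$ if $\bar s(t)=2^j$. Up to endpoints, this means $u_{j+1}<t<u_j$. For $t<t'$,
\[
\bar e(t,t')=t\bar s(t)+
\begin{cases}
2^{j-1}(t'-t)&\text{if both points have level }j-1,\\
-2^{j-1}(2t-t')_+&\text{if their levels are $j$ and $j-1$},\\
0&\text{if their levels differ by at least two.}
\end{cases}
\]
We integrate each term against the density $2$ on $\{t<t'\}$. Almost everywhere, $\bar s(t)=1+\sum_{j\ge1}2^{j-1}\mathbf 1[t<u_j]$. So the first term contributes
\[
2\int_0^1(1-t)\,t\,\bar s(t)\,\mathrm{d}t=\frac13+\sum_{j\ge1}2^{j-1}\Bigl(u_j^2-\frac23u_j^3\Bigr).
\]
Pairs within level $j-1$ add $2^{j-1}(u_{j-1}-u_j)^3/3$. Pairs of levels $j$ and $j-1$ subtract at most
\[
2^{j-1}\cdot2\int_{u_j}^{2u_j}\!\!\int_{t'/2}^{u_j}(2t-t')\,\mathrm{d}t\,\mathrm{d}t'=2^{j-1}\cdot\frac{u_j^3}6.
\]
Summing over $j$ gives $L\ge\Lambda(\bu)$. For a ladder, $2u_j\le u_{j-1}$ and $u_j/2\ge u_{j+1}$. The last domain of integration then consists of pairs of levels $j$ and $j-1$, so the last estimate is exact.
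\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
Every summand of $\Lambda$ is nonnegative. \emph{Truncating at $j$}, that is, setting $u_j=u_{j+1}=\dots=0$, replaces the summands of index at least $j$ by the single term $2^{j-1}u_{j-1}^3/3$.

Let $u_1\le\frac12$. If $u_j\le u_{j-1}/2$ for all $j$, then $u_j\le2^{-j}$. So this term tends to zero, and we truncate at a large $j$. Otherwise, let $j\ge2$ be the first index with $u_j>u_{j-1}/2$. The function $w^2-\frac56w^3$ increases on $[0,\frac45]$, and $u_{j-1}\le\frac12$. Hence
\[
u_j^2-\frac56u_j^3\ge\frac{u_{j-1}^2}4\Bigl(1-\frac5{12}u_{j-1}\Bigr)\ge\frac{u_{j-1}^2}6\ge\frac{u_{j-1}^3}3.
\]
So truncating at $j$ gives a ladder and does not increase $\Lambda$. This proves Part~1. Part~2 is proved in Appendix~\ref{app:Lambda}.
\end{proof}

\section{One Sample on Each Side of the Apex ($B$): Proof of Lemma~\ref{lem:B}}\label{sec:B}

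Fix a left point $t$ with price $\sigma\ge1$, and put
\[
y=y(\sigma)=\min\Bigl\{1,\frac{\sigma(1+a)}{2+\sigma a}\Bigr\}.
\]
For $d<1-y$ we have $s(x_d)\ge(1-d)/x_d>\sigma/2$. Then only the right point is eligible, and $e(t,x_d)\ge1-d$. For the other $d$, an eligible right point has price at least $\sigma/2$, so $e(t,x_d)\ge\sigma\min\{t,x_d/2\}$. Thus
\begin{equation}\label{eq:beta}
\int_0^1e(t,x_d)\,\mathrm{d}d\ \ge\ \beta(t,\sigma):=\frac{1-y^2}2+\sigma\int_{1-y}^1\min\{t,x_d/2\}\,\mathrm{d}d.
\end{equation}
Note that $y(1)=m$ and $\beta(t,1)=b(t)$.

\begin{lemma}\label{lem:mono}
The function $\beta(t,\cdot)$ is nondecreasing on $[1,\infty)$ if $t\ge\frac13$. If $a\le\frac13$, this holds for all $t\ge0.264$.
\end{lemma}

\begin{proof}
For $\sigma\ge2$ we have $y=1$, and the claim is clear. For $1<\sigma<2$, let $k=y/\sigma\in[\frac12,m]$ and $\tau=\min\{t,k\}$. Then $x_{1-y}/2=k$ and $y'=2k^2/(1+a)$. The integral in the definition of $\beta$ is at least $y\tau$, so
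\[
\frac{\partial\beta}{\partial\sigma}\ge y\tau-y'(y-\sigma\tau)=\frac{\sigma k}{1+a}\bigl(\tau(1+a+2k)-2k^2\bigr).
\]
The ratio $2k^2/(1+a+2k)$ increases with $k$, and at $k=m$ it equals
\[
\frac{2(1+a)}{(2+a)(4+a)}.
\]
This is less than $\frac13$ for all $a$, and at most $\frac{24}{91}<0.264$ for $a\le\frac13$. Since $\tau\ge\min\{t,\frac12\}$, the derivative is nonnegative in the stated ranges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Let $\psi(t)=\inf_{\sigma\ge1}\beta(t,\sigma)$, so that $B\ge\int_0^1\psi$. The function $\psi$ is nonnegative and, as an infimum of concave functions, concave. By Lemma~\ref{lem:mono}, it equals $b$ on $[\frac13,1]$.

\emph{Part 1.} For $\sigma\ge2$ we have $\beta(\frac14,\sigma)=\sigma/4\ge\frac12$. For $1\le\sigma\le2$,
\[
\beta(\tfrac14,\sigma)=\frac12-\frac{y(2y-\sigma)}4=\frac12-\frac{a(1+a)\,\sigma^2(2-\sigma)}{4(2+\sigma a)^2}\ge\frac12-\frac{2a}{27},
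\]
because $\sigma^2(2-\sigma)\le\frac{32}{27}$ and $4(1+a)\le(2+a)^2$. Next, $0\le m-\frac12\le a/4$, so
\[
b(\tfrac12)=\frac58-\frac12\Bigl(m-\frac12\Bigr)^2\ge\frac58-\frac{a^2}{32}.
\]
For $t\ge\frac12$ we have $b(t)=b(\frac12)+\int_p^1\min\{t-\frac12,ad/2\}\,\mathrm{d}d$. As $p\le\frac12$ and $a\le1$, this gives
\[
\int_{1/2}^1b\ \ge\ \frac{b(\frac12)}2+\int_{1/2}^1\Bigl(\frac{ad}4-\frac{a^2d^2}8\Bigr)\mathrm{d}d=\frac{b(\frac12)}2+\frac{3a}{32}-\frac{7a^2}{192}.
\]
By concavity, $\int_0^{1/2}\psi\ge\frac14\psi(\frac14)+\frac18b(\frac12)$. Adding the two integrals,
\[
B\ge\frac{33}{64}+\Bigl(\frac3{32}-\frac1{54}\Bigr)a-\Bigl(\frac5{256}+\frac7{192}\Bigr)a^2\ge\frac{33}{64}+0.075a-0.056a^2.
\]

\emph{Part 2.} Write $b(t)=p-\frac{p^2}2+mt-\int_p^1(t-x_d/2)_+\,\mathrm{d}d$. The last term vanishes for $t\le\frac12$. Since $1-ap=2p$, $a\ge1$, and $p\le\frac13$, its integral over $t\in[0,1]$ is
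\[
\frac18\int_p^1(1-ad)_+^2\,\mathrm{d}d\le\frac{p^3}{3a}\le\frac{p^2}9.
\]
Using the concavity of $\psi$ on $[0,\frac13]$, we conclude that
\[
B\ge\frac{b(\frac13)}6+\int_{1/3}^1b\ \ge\ \frac56\Bigl(p-\frac{p^2}2\Bigr)+\frac m2-\frac{p^2}9=\frac12+\frac p3-\frac{19p^2}{36}\ge\frac12+\frac p7.
\]

\emph{Part 3.} Consider a $d$ with $s(x_d)<\frac12$. Then $d>p\ge1-y(\sigma)$ for every $\sigma\ge1$, and only the left point of the pair $(t,x_d)$ is eligible. So $e(t,x_d)=\sigma t$, which exceeds the estimate used in \eqref{eq:beta} by
\[
\sigma(t-x_d/2)_+\ge\Bigl(t-\frac{1+a}2\Bigr)_+.
\]
Integrating over $t$ and over all such $d$ yields
\[
B\ge\int_0^1\beta(t,s(t))\,\mathrm{d}t+\delta\,\frac{(1-a)^2}8.
\]
For $t>u_1\ge0.264$, Lemma~\ref{lem:mono} gives $\beta(t,s(t))\ge b(t)$. For $t<u_1\le\frac12$, we have $s(t)\ge2$, and so $\beta(t,s(t))=ts(t)\ge t\bar s(t)$. Finally,
\[
\int_0^{u_1}t\bar s(t)\,\mathrm{d}t=\frac{u_1^2}2+\sum_{j\ge1}2^{j-2}u_j^2.
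\]
Hence $\int_0^1\beta(t,s(t))\,\mathrm{d}t\ge B^*(a,\bu)$.
\end{proof}

\appendix
\section{Omitted Calculations}

\subsection{The Upper Bound on $\alpha$}\label{app:upper}

For $a\le1$ and $u_1\le\frac12$, direct integration gives
\[
\int_{u_1}^1b=\frac{(1-m^2)(1-u_1)+m(1-u_1^2)}2-\frac m{24}\bigl(4p^2+2p(1-a)+(1-a)^2\bigr).
\]
Take $a=\frac1{16}$ and $\bu=(1,\,0.287,\,0.03,\,0,\dots)$. Then $p=\frac{16}{33}$ and
\[
\Lambda(\bu)<0.529933,\qquad B^*(a,\bu)<0.522959,\qquad R^*(a)<0.560014.
\]
Hence $\alpha\le\Phi(a,\bu)=(256\Lambda+32B^*+R^*)/289<0.52927$.

\subsection{Proof of Lemma~\ref{lem:Lambda}(2)}\label{app:Lambda}

Write $u=u_1$ and $w=u_2$. Keeping only the first two summands of $\Lambda$ gives
\begin{equation}\label{eq:two}
\Lambda(\bu)\ge\frac12+\frac{(1-u)(1-5u+7u^2)}6+2\Bigl(w^2-\frac56w^3+\frac{(u-w)^3}3\Bigr).
\end{equation}

Suppose that $u>\frac12$. The middle term of \eqref{eq:two} is nonnegative. If $w\ge\frac2{15}$, then $w^2-\frac56w^3\ge0.0158$, since this function is unimodal and the inequality holds at $\frac2{15}$ and at $1$. If $w<\frac2{15}$, then $(u-w)^3/3\ge(\frac{11}{30})^3/3>0.0158$. In both cases $\Lambda(\bu)\ge0.5316$.

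Suppose now that $u\le\frac12$. By Part~1 of the lemma, we may assume that $w\le u/2$. The right-hand side of \eqref{eq:two} equals $P(u)+2h(w)$, where
\[
P(u)=\frac23-u+2u^2-\frac{u^3}2,\qquad h(w)=(1+u)w^2-u^2w-\frac76w^3.
\]
On $[0,u/2]$ we have $h'(w)\ge2w-u^2$, so $h$ attains its minimum at some $w\le u^2/2$. For such $w$, we have $h(w)\ge Kw^2-u^2w\ge-u^4/(4K)$, where $K=1+u-\frac7{12}u^2$. Therefore
\[
\Lambda(\bu)\ge P(u)-\frac{u^4}{2K}.
\]

On $[0,0.264]$, the function $P$ decreases and $u^4/K$ increases. So the bound is at least its value at $0.264$, which exceeds $0.53285-0.00199>0.53085$.

On $[0.264,\frac12]$ we have $K\ge1.22$, so the bound is at least $\mu(u)=P(u)-u^4/2.44$. On this interval $\mu''\ge1$. Also $\mu(0.3)>0.52984$ and $|\mu'(0.3)|<0.021$. Hence $\mu(u)\ge0.52984-0.021^2/2>0.5296$.\qed

\end{document}
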